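\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\nctd}{\operatorname{NCTD}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{On Collusion-Free Teaching Beyond Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-clashing teaching dimension ($\nctd$) is the number of examples, positive or negative, that a teacher needs when collusion in the sense of Goldman and Mathias is forbidden.
Khazaliya and Kuske recently proved that two examples suffice for the closed neighborhoods of any planar graph.

We study how far this bound extends.
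Planar graphs are $4$-colorable and $5$-degenerate, and we show that neither property is enough: there are $4$-colorable graphs, and graphs of treewidth five, that require three examples.
More generally, we construct $r$-colorable graphs that require $\lceil (r+1)/2\rceil$ examples, and we prove that $r/2+O(\sqrt r)$ examples suffice for every $r$-colorable graph.
For sparse graphs the growth is logarithmic, and we determine the leading constants.
The largest $\nctd$ of closed neighborhoods is $(\frac12+o(1))\log_2 d$ for degeneracy or treewidth $d$, it is $(\frac12+o(1))\log_2 t$ for $K_t$-minor-free graphs, and it is $(\frac14+o(1))\log_2 g$ for genus $g$.
\end{abstract}

\section{Introduction}

In machine teaching, a learner receives its labeled examples from a teacher who knows the target concept and wants to use as few of them as possible.
For this to be meaningful, the two must be prevented from treating the examples as an arbitrary code.
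Goldman and Mathias~\cite{GM} therefore require that the learner keep its answer when further correct examples are added.
Kirkpatrick, Simon, and Zilles~\cite{KSZ} (see also~\cite{Fallat}) showed that the teachers meeting this requirement are exactly the \emph{non-clashing} ones.

Formally, consider a finite concept class $\calC\subseteq 2^{\mathcal X}$.
An example $x\in\mathcal X$ \emph{distinguishes} two concepts if it belongs to exactly one of them.
A \emph{teaching map} $T$ gives each concept $C$ a set $T(C)\subseteq\mathcal X$, and its \emph{size} is $\max_C|T(C)|$.
It distinguishes $C$ and $C'$ if some example in $T(C)\cup T(C')$ does, and it is \emph{non-clashing} if it distinguishes all pairs of distinct concepts.
The least size of such a map is $\nctd(\calC)$.
Throughout, both positive and negative examples are allowed, and logarithms are to base two.

\paragraph{General bounds on non-clashing teaching.}
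The $\nctd$ is at most quadratic in the VC dimension~\cite{Hu,KSZ}.
Whether it is at most the VC dimension was open until recently, when Hanneke and Shaeiri~\cite{HS} and Benevides et al.~\cite{BCIM} obtained quadratic lower bounds.
In terms of the number of concepts, the halving argument gives $\nctd(\calC)\le\log|\calC|$~\cite{DFSZ,KSZ}, while the power set of an $n$-element set has $\nctd$ exactly $\lceil n/2\rceil$~\cite{KSZ}.

\paragraph{Teaching in graphs.}
Non-clashing teaching of balls in graphs was studied by Chalopin et al.~\cite{CCMR} and Ganian et al.~\cite{GKMR}.
Bhore, Khazaliya, and Mc~Inerney~\cite{BKM} considered the class $\calN_G=\{N[v]:v\in V(G)\}$ of closed neighborhoods, and proved $\nctd(\calN_G)\le5$ for planar $G$.
Khazaliya and Kuske~\cite{KK} lowered this to the optimal value two.
Their proof repeatedly removes the closed neighborhood of a vertex of small degree.
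It rests on a lemma stating that every class of at most five concepts has $\nctd$ at most one, and on a separate planar argument for minimum degree five.

\paragraph{Closed neighborhoods beyond planar graphs.}
We ask which consequences of planarity account for this bound, and how the bound grows when they are relaxed.
We consider two directions.
The first is colorability. Here the VC dimension gives no information, as it is unbounded already for bipartite graphs.
The second is sparsity, measured by degeneracy, treewidth, excluded minors, or genus.
A graph is \emph{$d$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $d$.
For such graphs, the removal argument of~\cite{KK} and the halving bound immediately give $1+\log(d+1)$.

We write $T(v)$ for $T(N[v])$, and we speak of distinguishing vertices when we mean their closed neighborhoods.
Vertices with the same closed neighborhood are \emph{twins}.
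They are interchangeable both as concepts and as examples, so deleting one of them does not change $\nctd(\calN_G)$.

\paragraph{Our results.}
Our first result is that the largest value of $\nctd(\calN_G)$ over $r$-colorable graphs, for $r\ge2$, lies between
\[
\Big\lceil \frac{r+1}{2}\Big\rceil \qquad\text{and}\qquad \frac r2+35\sqrt r
\]
(Theorems~\ref{thm:col-lower} and~\ref{thm:col-upper}).
In particular, the planar bound fails for $4$-colorable graphs.

Second, for every $k\ge1$ we construct a graph of treewidth $(4^k-1)/3$ that requires $k+1$ examples (Theorem~\ref{thm:tw}).
For $k=2$, this is a $5$-degenerate, $K_7$-minor-free graph that requires three.
Thus two examples suffice for all $d$-degenerate graphs exactly when $d\le4$, and the treatment of minimum degree five in~\cite{KK} cannot be replaced by an argument about degrees alone.

This construction is asymptotically optimal for degeneracy, treewidth, excluded minors, and genus (Theorem~\ref{thm:sparse}).
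To show this, we improve the halving bound to $(\frac12+o(1))\log|\calC|$ for all finite classes (Proposition~\ref{prop:half}).

\paragraph{Organization of the paper.}
Section~\ref{sec:lower} contains the two constructions, and Section~\ref{sec:upper} contains the matching upper bounds.
Each treats colorable graphs first and sparse graphs second.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Lower Bounds}\label{sec:lower}

In this section, we construct the graphs whose closed neighborhoods are hard to teach.

\subsection{Colorable Graphs}

\begin{theorem}\label{thm:col-lower}
For every $r\ge2$, there is an $r$-colorable graph $G$ with $\nctd(\calN_G)\ge\lceil (r+1)/2\rceil$.
\end{theorem}

\paragraph{The construction.}
Let $p=1/(16r^2)$.
The vertex set $V$ consists of independent sets $V_1,\dots,V_r$ of size $n$, and each pair of vertices from different parts is an edge independently with probability $p$.
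Throughout this subsection $r$ is fixed, $n$ is sufficiently large, and $L=\log n$.

A positive example from $V_j$ rules out all other vertices of $V_j$.
We show that there is essentially no other way to separate two parts, so that for each pair of parts, one of the two must spend an example on the other.
The proof has three steps.
Lemma~\ref{lem:random} records two properties of the random graph.
Lemma~\ref{lem:cell} passes to subsets of the parts in which no example is used too often.
Lemma~\ref{lem:pair} finds a clash whenever neither of two parts spends an example on the other.

A \emph{sample} is a partial map $a$ from $V$ to $\{0,1\}$, viewed also as a set of labeled examples.
A vertex $v$ \emph{fits} $a$ if $N[v]\cap\dom a=a^{-1}(1)$.
The \emph{weight} of $a$ is $\pi(a)=p^{|a^{-1}(1)|}(1-p)^{|a^{-1}(0)|}$, which is at least $p^{|a|}$.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, the following hold for all $i,j\in[r]$, possibly equal.
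\begin{enumerate}
\item[(P1)] If $|a|\le L^{3/4}$ and $\dom a\cap V_i=\emptyset$, then the number of vertices of $V_i$ that fit $a$ is between $n\pi(a)/2$ and $2n\pi(a)$.
\item[(P2)] Let $m=\lceil L^2\rceil$. For $s\in[m]$, let $v_s\in V_i$ and $w_s\in V_j$, and let $a_s,b_s$ be samples of size at most $r$ with no positive example in $V_i\cup V_j$.
Suppose that the $4m$ sets $\{v_s\},\{w_s\},\dom a_s,\dom b_s$ are pairwise disjoint.
Then there are $s,s'$ such that $w_{s'}$ fits $a_s$, $v_s$ fits $b_{s'}$, and, if $i\ne j$, the vertices $v_s$ and $w_{s'}$ are adjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
In (P1), the number of fitting vertices is binomial with mean $n\pi(a)\ge\sqrt n$.
By the Chernoff bound, it leaves the stated range with probability $\exp(-\Omega(\sqrt n))$.
There are only $\exp(O(L^2))$ samples to consider.

In (P2), fix the vertices and the samples.
The requirement for $(s,s')$ prescribes the status of at most $2r+1$ vertex pairs, each with one end in $\{v_s\}\cup\dom a_s$ and the other in $\{w_{s'}\}\cup\dom b_{s'}$.
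It never prescribes an edge inside a part, so it holds with probability at least $p^{2r+1}$.
The $m^2$ requirements concern disjoint sets of pairs and are therefore independent.
Hence all of them fail with probability $\exp(-\Omega(L^4))$, whereas there are $\exp(O(L^3))$ choices of vertices and samples.
\end{proof}

Fix a graph $G$ with these properties.
It has no twins, since by (P1) every vertex has at least two neighbors in each other part.
Fix also a non-clashing teaching map $T$ for $\calN_G$.
We may assume that its size is at most $r$, as otherwise it already satisfies the claimed bound.

For a sample $\alpha$, the \emph{cell} $U_i(\alpha)$ consists of the vertices of $V_i$ that fit the restriction of $\alpha$ to $V\setminus V_i$.
An example $x\notin\dom\alpha$ is \emph{heavy} at $\alpha$ if, for some $i$, it lies in $T(v)$ for at least $L^{-1/2}|U_i(\alpha)|$ vertices $v\in U_i(\alpha)$.
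A vertex $v\in U_i(\alpha)$ is \emph{lucky} if $T(v)$ contains some $x\in V_i$ with $\alpha(x)=1$.
A lucky vertex may rule out all the other cells with a single negative example, and we chose $p$ small in order to make this rare.
The next proof repeatedly queries heavy examples, an idea familiar from the work of Impagliazzo and Rudich~\cite{IR}.

\begin{lemma}\label{lem:cell}
There is a sample $\alpha$ with $|\alpha|\le L^{2/3}$ at which no example is heavy and at most half of each cell is lucky.
\end{lemma}

\begin{proof}
Let $D=\lceil L^{2/3}\rceil$.
We build a binary tree of samples, rooted at the empty sample.
If $|\alpha|<D$ and some example is heavy at $\alpha$, we choose one such example $x_\alpha$, and the two children of $\alpha$ extend it by the two labels of $x_\alpha$.
Otherwise, $\alpha$ is a leaf.
The \emph{random descent} starts at the root and chooses label $1$ with probability $p$ at each step.
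It visits a node $\alpha$ with probability $\pi(\alpha)$.

For $v\in V_i$, the \emph{$v$-descent} chooses randomly in the same way when $x_\alpha\in V_i$, and otherwise follows the label of $x_\alpha$ in $N[v]$.
Let $\alpha_i$ be the restriction of $\alpha$ to $V_i$.
The $v$-descent visits $\alpha$ with probability $\pi(\alpha_i)$ if $v\in U_i(\alpha)$, and never otherwise.
By (P1), we have $\pi(\alpha)/|U_i(\alpha)|\le2\pi(\alpha_i)/n$.
Thus, for any choice of sets $E(\alpha)\subseteq U_i(\alpha)$,
\begin{equation}\label{eq:descent}
\sum_\alpha\pi(\alpha)\frac{|E(\alpha)|}{|U_i(\alpha)|}
\le\frac2n\sum_{v\in V_i}\mathbb E\,\big|\{\alpha\text{ on the $v$-descent}:v\in E(\alpha)\}\big|.
\end{equation}

First, let $E(\alpha)=\{v\in U_i(\alpha):x_\alpha\in T(v)\}$ at internal nodes, and $E(\alpha)=\emptyset$ at leaves.
No example is queried twice on a descent, so the right side of~\eqref{eq:descent} is at most $2r$.
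Summing over $i$ and using that $x_\alpha$ is heavy, we see that the internal nodes have total weight at most $2r^2L^{1/2}$.
This total is the expected length of the random descent.
Hence the descent reaches depth $D$ with probability $o(1)$.

Second, let $E(\alpha)$ be the set of lucky vertices of $U_i(\alpha)$ at leaves, and $E(\alpha)=\emptyset$ at internal nodes.
The $v$-descent labels a given $x\in T(v)\cap V_i$ with $1$ with probability at most $p$, so the right side of~\eqref{eq:descent} is at most $2rp$.
At the end of the random descent, the lucky fractions of the $r$ cells therefore have expected sum at most $2r^2p=1/8$.
This sum exceeds $1/2$ with probability at most $1/4$.

Consequently, some leaf has depth less than $D$ and all lucky fractions at most $1/2$.
No example is heavy at such a leaf.
\end{proof}

Fix this sample $\alpha$, and write $Q=\dom\alpha$ and $U_i=U_i(\alpha)$.
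By (P1), $|U_i|=n^{1-o(1)}$.
We say that $v$ \emph{covers} $j$ if $T(v)\cap N[v]\cap V_j\ne\emptyset$.
In particular, $v\in V_i$ covers $i$ exactly when $v\in T(v)$.
Let $A_{ij}$ be the set of vertices of $U_i\setminus Q$ that are not lucky and do not cover $j$.

\begin{lemma}\label{lem:pair}
For all $i,j\in[r]$, possibly equal, we have $|A_{ij}|<|U_i|/(4r)$ or $|A_{ji}|<|U_j|/(4r)$.
\end{lemma}

\begin{proof}
Suppose that both inequalities fail, and let $A=A_{ij}$ and $B=A_{ji}$.
For $v\in A\cup B$, let $R(v)$ be the sample with domain $T(v)\setminus(Q\cup\{v\})$, labeled according to $N[v]$.
It has no positive example in $V_i\cup V_j$.

No example $x\in T(v)\cap Q$ distinguishes $v\in A$ from $w\in B$.
Indeed, if $x\notin V_i\cup V_j$, then both vertices give it the label $\alpha(x)$.
If $x\in V_j$, then both give it the label $0$, since $v$ does not cover $j$ and $w\ne x$.
If $x\in V_i$ and $i\neq j$, then $v$ gives it the label $0$ and $w$ gives it the label $\alpha(x)$, which is $0$ since $v$ is not lucky.
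The same holds for $T(w)\cap Q$.

It therefore suffices to find distinct $v\in A$ and $w\in B$ such that
\begin{equation}\label{eq:clash}
w\text{ fits }R(v),\qquad v\text{ fits }R(w),\qquad vw\in E(G)\ \text{ if }i\ne j.
\end{equation}
Such a pair is not distinguished by $T$: the examples $v$ and $w$ lie in both neighborhoods if $i\ne j$, while $v\notin T(v)$ and $w\notin T(w)$ if $i=j$.

\smallskip\noindent\textbf{Kernels.}
We group the vertices in the manner of spread approximations~\cite{KZ}.
Call a sample $a$ \emph{popular} if $a\subseteq R(v)$ for at least $L^{-4|a|}|A|$ vertices $v\in A$.
The empty sample is popular.
For each $v\in A$, choose an inclusion-maximal popular subsample of $R(v)$ and call it the \emph{kernel} of $v$.
The \emph{class} $A^a$ consists of the vertices of $A$ with kernel $a$.

By double counting, there are at most $2^rL^{4s}$ popular samples of size $s$.
Let $c=2^{-r-1}/(r+1)$, and call $A^a$ \emph{large} if $|A^a|\ge cL^{-4|a|}|A|$.
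The large classes then contain at least half of $A$.
By the maximality of kernels, a large class satisfies
\begin{equation}\label{eq:spread}
|\{v\in A^a:x\in\dom R(v)\}|\le 2L^{-4|a|-4}|A|=O(|A^a|/L^4)
\qquad\text{for every }x\notin\dom a.
\end{equation}
Define kernels and large classes $B^b$ of $B$ in the same way.

\smallskip\noindent\textbf{Two compatible classes.}
A large class \emph{rejects} a sample if less than a $1/L$ fraction of its vertices fit that sample.
Let $t=\lceil L^{1/4}\rceil$.
We claim that a large class $A^a$ cannot reject $t$ kernels $b_1,\dots,b_t$ of vertices of $B$ with pairwise disjoint domains.

If it did, then at least $|A^a|/2=\Omega(L^{-4r}|U_i|)$ vertices of $U_i$ would fit none of them.
These kernels have no positive example in $V_i$.
So, apart from the at most $rt$ vertices in their domains, each such vertex fails to fit the restriction of every $b_s$ to $V\setminus V_i$.
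The domains of these restrictions are disjoint from each other and from $Q$.
Summing (P1) over all their labelings that violate every restriction, we find that the number of such vertices is at most
\[
4(1-p^r)^t|U_i|+rt=\exp(-\Omega(L^{1/4}))\,|U_i|.
\]
This contradiction proves the claim.

The empty sample is never rejected.
Hence a maximal family of rejected kernels with disjoint domains yields at most $rt$ examples, all outside $Q$, that meet the domain of every rejected kernel.
None of these examples is heavy.
So $A^a$ rejects the kernels of at most $rtL^{-1/2}|U_j|=o(|B|)$ vertices of $B$.
The symmetric statement holds for every large class of $B$.

Choose a uniformly random vertex from the union of the large classes on each side, independently.
With probability $1-o(1)$, their classes $A^a$ and $B^b$ are such that $A^a$ does not reject $b$ and $B^b$ does not reject $a$.
Fix two such classes.

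\smallskip\noindent\textbf{The clash.}
Let $A'$ consist of the vertices of $A^a$ that fit $b$, and $B'$ of the vertices of $B^b$ that fit $a$.
The \emph{petal} of $v\in A'$ is $\{v\}\cup\dom(R(v)\setminus a)$, and the petal of $w\in B'$ is $\{w\}\cup\dom(R(w)\setminus b)$.
By~\eqref{eq:spread}, and since $|A'|\ge|A^a|/L=n^{1-o(1)}$, each vertex of $G$ lies in an $O(L^{-3})$ fraction of the petals of $A'$.
The same is true for $B'$.

Petals have size at most $r+1$.
We can thus greedily choose $\lceil L^2\rceil$ vertices from each of $A'$ and $B'$ so that all their petals are pairwise disjoint.
Applying (P2) to these vertices and to the samples $R(v)\setminus a$ and $R(w)\setminus b$ gives a pair satisfying~\eqref{eq:clash}.
This contradicts the assumption that $T$ is non-clashing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col-lower}]
Write $i\to j$ if $|A_{ij}|<|U_i|/(4r)$.
By Lemma~\ref{lem:pair}, this holds for at least $r+\binom r2$ ordered pairs $(i,j)$.
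So some $i$ satisfies $i\to j$ for at least $\lceil(r+1)/2\rceil$ values of $j$.
Remove from $U_i$ the lucky vertices, the vertices of $Q$, and the sets $A_{ij}$ with $i\to j$.
This removes at most a fraction $\frac12+o(1)+\frac14$ of $U_i$.
Any remaining vertex covers every $j$ with $i\to j$, so its teaching set meets at least $\lceil(r+1)/2\rceil$ different parts.
\end{proof}

\subsection{Sparse Graphs}

\begin{theorem}\label{thm:tw}
For every $k\ge1$, there is a graph $G$ of treewidth $(4^k-1)/3$ with $\nctd(\calN_G)\ge k+1$.
\end{theorem}

\paragraph{The construction.}
Let $d=d_k=(4^k-1)/3$. Its binary expansion $1010\dots01$ has $2k-1$ digits and $k$ ones.
The graph $G_q$ consists of an independent set $X=\{x_0,\dots,x_{2k-2}\}$ and $q$ disjoint cliques $K^1,\dots,K^q$, where $K^i=\{v^i_0,\dots,v^i_d\}$.
We join $v^i_j$ to $x_\ell$ exactly when the digit of $2^\ell$ in $j$ is one.

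Lemma~\ref{lem:clique} forces $k$ examples from $X$.
It applies the edge-counting bound of~\cite{KSZ} to an initial segment of the binary order, which spans the most hypercube edges among sets of its size~\cite{Hart}.
Taking many cliques then forces one more example, by a count similar to the one for false twins in~\cite{BKM}.

\begin{lemma}\label{lem:clique}
If $T$ is a non-clashing teaching map for $\calN_{G_q}$, then every clique $K^i$ contains a vertex $v$ with $|T(v)\cap X|\ge k$.
\end{lemma}

\begin{proof}
Let $e(m)$ be the total number of ones in the binary expansions of $0,\dots,m-1$.
We have $e(d_k)=(k-1)d_k$.
This is clear for $k=1$, and since $d_{k+1}=4^k+d_k$, induction gives
\[
e(d_{k+1})=k4^k+d_k+e(d_k)=kd_{k+1}.
\]
Hence $e(d+1)=(k-1)d+k=(k-1)(d+1)+1$.

Changing a one to a zero in a number $j\le d$ gives a pair of vertices of $K^i$ whose neighborhoods differ in a single vertex $x_\ell$.
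There are $e(d+1)$ such pairs, and each needs $x_\ell$ in one of its two teaching sets.
One occurrence of $x_\ell$ in one teaching set serves at most one pair.
Thus $\sum_{v\in K^i}|T(v)\cap X|>(k-1)|K^i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Take $G=G_q$ with $q=(2k+1)(d+1)+1$, and suppose that $T$ is a non-clashing teaching map of size at most $k$.
For $0\le j\le d$, let $I_j=\{i:T(v^i_j)\cap K^i=\emptyset\}$.
For distinct $i,i'\in I_j$, we have $N[v^i_j]\triangle N[v^{i'}_j]=K^i\cup K^{i'}$, so $T(v^i_j)$ meets $K^{i'}$ or $T(v^{i'}_j)$ meets $K^i$.
This gives $\binom{|I_j|}2\le k|I_j|$, that is, $|I_j|\le2k+1$.
Some index $i$ therefore lies in no $I_j$.
Every vertex of $K^i$ uses an example from $K^i$, and so at most $k-1$ examples from $X$, contradicting Lemma~\ref{lem:clique}.

It remains to compute the treewidth.
For each $i$, form a path with the bags
\[
\{v^i_j,\dots,v^i_d\}\cup\{x_\ell:2^\ell\le j\},\qquad j=0,\dots,d,
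\]
and attach its last bag, which contains $X$, to a common bag $X$.
This is a tree decomposition of $G$.
Since at most $j$ powers of two lie in $\{1,\dots,j\}$, every bag has at most $d+1$ vertices.
As $G$ contains a clique on $d+1$ vertices, its treewidth is exactly $d$.
\end{proof}

Graphs of treewidth $d$ are $d$-degenerate and have no $K_{d+2}$ minor.
So $k=2$ gives a $5$-degenerate, $K_7$-minor-free graph that requires three examples.

\section{Matching Upper Bounds}\label{sec:upper}

In this section, we show that both constructions have the optimal leading term.

\subsection{Colorable Graphs}

\begin{theorem}\label{thm:col-upper}
For every $r$-colorable graph $G$, $\nctd(\calN_G)\le r/2+35\sqrt r$.
\end{theorem}

We may assume that $G$ has no twins.
Fix a proper coloring, and let $N_j(v)$ be the set of neighbors of $v$ of color $j$.
The plan is to make each vertex responsible for half of the colors.
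An example $w\in N_j(v)$ distinguishes $v$ from all vertices of color $j$ except $w$ itself.
Dealing with these exceptions one at a time would double the cost, so we handle them in bulk.

An example \emph{hits} color $j$ \emph{at} $v$ if it distinguishes $v$ from some vertex of $N_j(v)$.
For each $v$, start with $E(v)=\emptyset$ and $J(v)=\{j:N_j(v)\ne\emptyset\}$.
As long as $|J(v)|>\sqrt r$ and some example hits at least $|J(v)|^2/(24r)$ colors of $J(v)$ at $v$, add this example to $E(v)$ and delete these colors from $J(v)$.
Each step before the last increases $1/|J(v)|$ by at least $1/(24r)$, and so $|E(v)|\le24\sqrt r+1$ at the end.
We call $v$ \emph{hard} if the final set $J(v)$ has more than $\sqrt r$ colors.

\begin{lemma}\label{lem:hard}
Every clique of hard vertices has fewer than $4\sqrt r$ vertices.
\end{lemma}

\begin{proof}
Let $m\ge\sqrt r$, and let $v,v'$ be adjacent hard vertices with $|J(v)|,|J(v')|\in(m,2m]$.
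Every example hits fewer than $m^2/(6r)$ colors of $J(v)$ at $v$, and likewise for $v'$.
Let $x$ be an example distinguishing $v$ and $v'$.
Consider a color $j\in J(v)\cap J(v')$ and a vertex $w\in N_j(v)$.
Note that $w\neq v'$, since $J(v')$ does not contain the color of $v'$.
If $w$ is not adjacent to $v'$, then the example $v'$ hits $j$ at $v$.
Otherwise, $w\in N_j(v')$, and $x$ hits $j$ at $v$ or at $v'$.
Thus $|J(v)\cap J(v')|<m^2/(2r)$.

If a clique contained $q=\lceil2r/m\rceil$ hard vertices with $|J(v)|\in(m,2m]$, then the union of their sets $J(v)$ would have more than
\[
qm-\binom q2\frac{m^2}{2r}\ge\frac{qm}2\ge r
\]
colors, which is impossible.
So a clique contains fewer than $2r/m$ such vertices.
Summing over $m=\sqrt r,2\sqrt r,4\sqrt r,\dots$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col-upper}]
Fix a tournament on the colors in which all out-degrees are at most $r/2$.
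The teaching set of a vertex $v$ of color $i$ has three parts.

\smallskip\noindent\textbf{Non-neighbors.}
We include $v$, which distinguishes $v$ from every vertex outside $N[v]$.

\smallskip\noindent\textbf{Hard neighbors.}
We include a maximal clique $K$ among the hard neighbors of $v$ and, for each $u\in K$, an example distinguishing $u$ from $v$.
Any other hard neighbor is non-adjacent to some $u\in K$, and then $u$ distinguishes it from $v$.
By Lemma~\ref{lem:hard}, this part has fewer than $8\sqrt r$ examples.

\smallskip\noindent\textbf{Remaining neighbors.}
If $v$ is not hard, we include $E(v)$ and treat each color $j$ with $i\to j$ and $N_j(v)\ne\emptyset$ as follows.
If $j\notin J(v)$, then $E(v)$ already distinguishes $v$ from some $w\in N_j(v)$, and we include $w$.
If $j\in J(v)$, we include any $w\in N_j(v)$, together with an example distinguishing $w$ from $v$.
In both cases, $v$ is distinguished from all of $N_j(v)$.
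This part has at most $(24\sqrt r+1)+r/2+\sqrt r$ examples.

\smallskip
Non-adjacent pairs are distinguished by the first part, and adjacent pairs containing a hard vertex by the second.
Every other pair is distinguished by the third part of one of its two vertices.
The size of the map is at most $r/2+33\sqrt r+2\le r/2+35\sqrt r$.
\end{proof}

\subsection{Sparse Graphs}

\begin{theorem}\label{thm:sparse}
As $d$, $t$, and $g$ tend to infinity, the maximum of $\nctd(\calN_G)$ is
\begin{enumerate}
\item[(i)] $(\frac12+o(1))\log d$ over $d$-degenerate graphs, and also over graphs of treewidth at most $d$;
\item[(ii)] $(\frac12+o(1))\log t$ over $K_t$-minor-free graphs;
\item[(iii)] $(\frac14+o(1))\log g$ over graphs of genus at most $g$.
\end{enumerate}
\end{theorem}

The upper bounds use the removal argument of~\cite{KK}, with the following statement in place of the lemma on five concepts.

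\begin{proposition}\label{prop:half}
For every $\eps>0$, there is a constant $c$ such that every finite nonempty concept class $\calC$ satisfies $\nctd(\calC)\le(\frac12+\eps)\log|\calC|+c$.
\end{proposition}

The proposition follows from two lemmas.
Lemma~\ref{lem:ramsey} finds $n$ examples on which any given pattern with $j$ positive labels is shared by at most a $2/\binom nj$ fraction of the concepts.
Lemma~\ref{lem:cube} teaches such a pattern with about $\frac12\log\binom nj$ examples.
The first lemma is a finite version of the argument behind Ryll-Nardzewski's theorem on spreadable sequences~\cite{RN}.

\begin{lemma}\label{lem:ramsey}
For every $n\ge2$, there is an $N$ with the following property.
Given a finite nonempty class $\calC$ and $N$ examples, one can select $x_1,\dots,x_n$ among them so that, for every $A\subseteq[n]$, the class
$\calC_A=\{C\in\calC:\{\ell:x_\ell\in C\}=A\}$
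satisfies $|\calC_A|\le2|\calC|/\binom n{|A|}$.
\end{lemma}

\begin{proof}
Choose an integer $q$ with $1/q+n\sqrt{2/q}\le2^{-n}$.
Order the examples, view them as $\{0,1\}$-valued functions of a uniformly random concept, and let $\|\cdot\|$ be the $L^2$ norm.
Color each pair $x,y$ by $\lfloor q\|x-y\|^2\rfloor$, and each increasing $n$-tuple by the vector $(\lfloor q|\calC_A|/|\calC|\rfloor)_{A\subseteq[n]}$.
The numbers of colors depend only on $n$.
So, for large $N$, Ramsey's theorem gives $nq$ examples on which both colorings are constant.
Split them into $n$ consecutive groups of size $q$, and let $f_\ell$ be the average of the $\ell$th group.

There is a $\delta\le1$ such that $\|x-y\|^2\in[\delta,\delta+1/q)$ for any two of these examples.
If $x,x'$ are drawn from group $\ell>1$ and $y,y'$ from group $1$, uniformly and independently, then
\[
\|f_\ell-f_1\|^2=\mathbb E\|x-y\|^2-\tfrac12\mathbb E\|x-x'\|^2-\tfrac12\mathbb E\|y-y'\|^2
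\le\delta+\frac1q-\Big(1-\frac1q\Big)\delta\le\frac2q.
\]
Select one example from each group.
The resulting value of $|\calC_A|/|\calC|$ is within $1/q$ of its average over all such selections.
Taking expectations over the random concept, we obtain
\[
\frac{|\calC_A|}{|\calC|}
\le\frac1q+\mathbb E\prod_{\ell\in A}f_\ell\prod_{\ell\notin A}(1-f_\ell)
\le\frac1q+n\sqrt{\frac2q}+\mathbb E\big[f_1^{|A|}(1-f_1)^{n-|A|}\big].
\]
The last term is at most $1/\binom n{|A|}$ by the binomial theorem, and the first two sum to at most $2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:cube}
For every $\eps\in(0,1]$, there are an $n\ge3$ and a non-clashing teaching map $S$ for $2^{[n]}\setminus\{\emptyset,[n]\}$ such that every $S(A)$ meets both $A$ and $[n]\setminus A$, and
\[
|S(A)|\le\Big(\frac12+\eps\Big)\Lambda(A),\qquad\text{where }\Lambda(A)=\log\binom n{|A|}-1.
\]
\end{lemma}

We would like to teach a small set by its elements and a large set by its non-elements.
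This distinguishes any two sets of the same kind, and the difficulty is to separate the two kinds cheaply.
Claim~\ref{cl:gap} does so for sets whose sizes are far apart, by a construction related to Ajtai's depth-three circuits for approximate majority~\cite{Ajtai}.
Claim~\ref{cl:split} then removes the gap.

\begin{claim}\label{cl:gap}
For every $\gamma>0$ and all sufficiently large $b$, there is a teaching map for $2^{[b]}$ of size at most $\gamma b$ that distinguishes $A$ and $B$ whenever $|B|-|A|\ge\gamma b$.
\end{claim}

\begin{proof}
Fix $0\le\alpha<\beta\le1$.
We give a map of size $o(b)$ that distinguishes every \emph{thin} set $A$, with $|A|\le\alpha b$, from every \emph{thick} set $B$, with $|B|\ge\beta b$.
The claim follows by taking the union of these maps over all consecutive multiples $\alpha,\beta$ of $1/\lceil2/\gamma\rceil$.

Identify $[b]$ with $\mathbb Z_b$, and let $t=\lceil b^{1/2}\rceil$, $s=\lceil b^{1/4}\rceil$, and $M=\lceil b^{2/3}\rceil$.
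A \emph{test} consists of a \emph{guard} $(z_1,\dots,z_t)$ and a tuple $(y_1,\dots,y_s)$ of elements of $\mathbb Z_b$.
Its \emph{windows} are the $b$ translates $(y_1+u,\dots,y_s+u)$.
A set \emph{crowds} a window if it contains at least $\beta s$ of its entries, counted with multiplicity.
By averaging over $u$, a thick set crowds some window of every test.
A set \emph{passes} a test if it avoids the guard and crowds no window.

Choose $m=\lceil2b(1-\alpha)^{-t}\rceil$ tests, with all entries uniform and independent.
By Hoeffding's inequality, a thin set passes a given test with probability at least
\[
(1-\alpha)^t\big(1-be^{-2(\beta-\alpha)^2s}\big)\ge\tfrac12(1-\alpha)^t.
\]
So it passes no test with probability at most $e^{-b}$.
A thick set avoids $M$ or more guards with probability at most
\[
\big(m(1-\beta)^t\big)^M\le\big(3be^{-(\beta-\alpha)t}\big)^M=\exp(-\Omega(b^{7/6})).
\]
There are only $2^b$ sets.
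We can therefore fix the tests so that every thin set passes one of them and every thick set avoids fewer than $M$ guards.

A thin set $A$ receives the guard of one test that it passes.
A thick set $B$ receives, for each test whose guard it avoids, one window of that test that it crowds.
The size is at most $\max\{t,Ms\}=o(b)$.
If $B$ meets the guard of $A$, then this guard distinguishes them.
Otherwise, $B$ has received a window of the same test, which $B$ crowds and $A$ does not, so they differ on this window.
\end{proof}

\begin{claim}\label{cl:split}
Fix an integer $h\ge1$, let $b$ be sufficiently large, and let $n=hb$.
The subsets of $[n]$ can be partitioned into \emph{low} sets, all of size less than $n/2+b/3$, and \emph{high} sets, all of size at least $n/2$, so that some teaching map $W$ of size at most $2b$ distinguishes every low set from every high set.
\end{claim}

\begin{proof}
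Split $[n]$ into blocks $X_1,\dots,X_h$ of size $b$, and let $w_\ell=b/4^\ell$.
Define
\[
a_\ell(A)=\Big\lfloor\frac{|A\cap X_\ell|}{w_\ell}\Big\rfloor,\qquad
\sigma(A)=\sum_{\ell=1}^hw_\ell\, a_\ell(A),\qquad
\rho(A)=|\sigma(A)-n/2|.
\]
Call $A$ high if $\sigma(A)\ge n/2$, and low otherwise.
The size conditions hold because $|A|-b/3<\sigma(A)\le|A|$.

For every block, $W(A)$ contains the teaching set that Claim~\ref{cl:gap}, with $\gamma=4^{-h}$, gives to the intersection of $A$ with that block.
In addition, $W(A)$ contains all of $X_\ell$ if $\rho(A)\in[w_\ell/3,4w_\ell/3)$.
These intervals are pairwise disjoint, so $|W(A)|\le h4^{-h}b+b\le2b$.

Let $A$ be low and $B$ high.
If $|a_\ell(A)-a_\ell(B)|\ge2$ for some $\ell$, then $|A\cap X_\ell|$ and $|B\cap X_\ell|$ differ by more than $w_\ell\ge\gamma b$, and Claim~\ref{cl:gap} applies.
Otherwise, let $\ell$ be the least index with $a_\ell(A)\ne a_\ell(B)$.
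Since $\sum_{\ell'>\ell}w_{\ell'}<w_\ell/3$, we have
\[
\rho(A)+\rho(B)=|\sigma(B)-\sigma(A)|\in(2w_\ell/3,\,4w_\ell/3).
\]
The larger of $\rho(A)$ and $\rho(B)$ thus lies in $[w_\ell/3,4w_\ell/3)$.
Hence $W(A)\cup W(B)$ contains $X_\ell$, on which $A$ and $B$ differ.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Apply Claim~\ref{cl:split} with $h=2^{\lceil6/\eps\rceil+1}$ and large $b$.
The \emph{sides} of $A$ are $A$ and $[n]\setminus A$.
Let $j=j(A)\ge1$ be the size of the smaller side, and let $j'=\min\{j,b\}$.
Since $\binom nj\ge\binom n{j'}\ge h^{j'}$, we have
\begin{equation}\label{eq:lambda}
\eps\Lambda(A)\ge6j'.
\end{equation}

\noindent\textit{Case 1: $j\le b$.}
Let $S(A)$ consist of the smaller side and $j+1$ elements of the larger side.
Any other set $B$ that agrees with $A$ on $S(A)$ has $j(B)>j$.
So any two sets in this case are distinguished.
By~\eqref{eq:lambda}, $|S(A)|=2j+1\le\eps\Lambda(A)$.

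\smallskip\noindent\textit{Case 2: $j>b$.}
Let $S(A)$ contain $b+1$ elements of each side, which distinguishes $A$ from all sets of Case~1.
Add $W(A)$.
Finally, add $A$ if $A$ is low, and $[n]\setminus A$ if $A$ is high. This last set has at most $j+b$ elements.
Two low sets, or two high sets, are distinguished because their teaching sets together contain their symmetric difference.
A low set and a high set are distinguished by $W$.

We have $|S(A)|\le j+5b+2$.
From $\binom nj\ge\binom{2j}j\ge4^j/(n+1)$, we get $j\le\Lambda(A)/2+O(\log n)$.
For large $b$, this gives $|S(A)|\le\Lambda(A)/2+6b$, and~\eqref{eq:lambda} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We may assume $\eps\le1$.
Take $n$ and $S$ from Lemma~\ref{lem:cube}, take $N$ from Lemma~\ref{lem:ramsey}, and let $c=N$.
We use induction on $|\calC|$.
If the examples define fewer than $N$ distinct functions on $\calC$, then every concept receives one example for each function, and we are done.

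Otherwise, apply Lemma~\ref{lem:ramsey} to $N$ examples that define distinct functions.
Partition $\calC$ into the classes $\calC_A$ with $A\notin\{\emptyset,[n]\}$ and the class $\calC_*=\calC_\emptyset\cup\calC_{[n]}$.
Each part is smaller than $\calC$: we have $|\calC_A|\le2|\calC|/n$, and $\calC_*\ne\calC$ because $x_1$ and $x_2$ differ on some concept.
Teach each nonempty part by induction, and add $\{x_\ell:\ell\in S(A)\}$ to the teaching set of every concept in $\calC_A$.
The concepts of $\calC_*$ receive nothing more.

The added examples distinguish concepts from different classes $\calC_A$, since $S$ is non-clashing.
They also distinguish $\calC_A$ from $\calC_*$, since $S(A)$ meets both sides of $A$.
The concepts of $\calC_*$ satisfy the claimed bound by induction, and a concept of $\calC_A$ receives at most
\[
\Big(\frac12+\eps\Big)\big(\log|\calC_A|+\Lambda(A)\big)+c\le\Big(\frac12+\eps\Big)\log|\calC|+c
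\]
examples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $f(m)$ be the largest $\nctd$ of a class with at most $m$ concepts, and let $G$ be $d$-degenerate.
As in~\cite{KK}, start with $U=V(G)$ and choose a vertex $u\in U$ with at most $d$ neighbors in $U$.
Teach the class $\{N_G[v]:v\in N_G[u]\cap U\}$ optimally, and add $u$ to each of its teaching sets.
The example $u$ distinguishes these concepts from those of all vertices in $U\setminus N_G[u]$.
Remove $N_G[u]$ from $U$ and repeat.
This shows that
\begin{equation}\label{eq:peel}
\nctd(\calN_G)\le1+f(d+1),
\end{equation}
which is at most $(\frac12+o(1))\log d$ by Proposition~\ref{prop:half}.
Graphs of treewidth $d$ are $d$-degenerate, $K_t$-minor-free graphs are $O(t\sqrt{\log t})$-degenerate~\cite{Kostochka,Thomason}, and graphs of genus $g\ge1$ are $O(\sqrt g)$-degenerate by Euler's formula.
All the upper bounds follow.

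For the lower bound in (i), apply Theorem~\ref{thm:tw} with $k=\lfloor\frac12\log(3d+1)\rfloor$.
Taking $d=t-2$ gives (ii).
For (iii), the graph $G_1$ from the same construction has at most $4^k$ vertices, and it requires $k$ examples by Lemma~\ref{lem:clique}.
Its genus is at most its number of edges, and hence at most $16^k$.
It remains to take $k=\lfloor\frac14\log g\rfloor$.
\end{proof}

Since $f(5)\le1$ by~\cite{KK}, inequality~\eqref{eq:peel} gives two examples for every $4$-degenerate graph.
The example of treewidth five from Theorem~\ref{thm:tw} therefore has the least possible degeneracy and treewidth.

\section{Conclusion}\label{sec:conclusion}

We showed that the bound of two for planar graphs follows neither from $4$-colorability nor from $5$-degeneracy.
We also determined the leading term of the worst-case $\nctd$ of closed neighborhoods in terms of chromatic number, degeneracy, treewidth, excluded clique minors, and genus.
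Some small cases are not settled here.
In particular, we do not know whether two examples suffice for $3$-colorable graphs, for $K_6$-minor-free graphs, or for toroidal graphs.

For graphs of clique number at most $r$, Theorem~\ref{thm:col-lower} gives the lower bound $\lceil(r+1)/2\rceil$.
Removing one maximal clique at a time, and teaching its vertices by the clique and at most $\log r$ further examples, gives the upper bound $r+\log r$.
The leading constant remains open.

Finally, the use of Ramsey's theorem makes the error terms in Theorem~\ref{thm:sparse} decay very slowly.
Does every class of at most $(4^{k+1}-1)/3$ concepts have $\nctd$ at most $k$?
For $k=1$, this is the lemma on five concepts from~\cite{KK}.
By~\eqref{eq:peel}, a positive answer would make Theorem~\ref{thm:tw} exactly optimal for every $k$.

\end{document}
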